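\documentclass{article}
\usepackage{amsmath}
\title{A Short Derivation of the Pfaffian System for the Fisher--Bingham Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\pd#1{\partial_{#1}}
\def\QED{ Q.E.D. \par \bigbreak}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\begin{document}
\maketitle

{\it Abstract}\/.
We give a short proof of the theorem of Koyama, Nakayama, Nishiyama and Takayama
that the normalizing constant of the Fisher--Bingham distribution on the
$d$-dimensional sphere satisfies a Pfaffian system of factored form and of size $2d+2$.
The proof uses one commutator relation and one elementary matrix identity,
and it has no case distinctions.
It gives an explicit formula in which only two matrices, both of size $d+1$, are inverted.
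\bigbreak

\section{Introduction}

Let $d\geq 1$ and $n=d+1$, and take as parameters a symmetric $n\times n$ matrix
$x=(x_{ij})$, a vector $y=(y_1,\ldots,y_n)^T$ and a radius $r>0$.
The Fisher--Bingham distribution on the sphere $S^d(r)\subset{\bf R}^n$
has the normalizing constant
$$
Z(x,y,r)=\int_{S^d(r)}\exp\Big(\sum_{i\leq j}x_{ij}t_it_j+\sum_i y_it_i\Big)|dt|,
$$
where $|dt|$ is the surface measure.
Maximum likelihood estimation requires the values of $Z$ and of its derivatives.
The holonomic gradient descent (HGD) of Nakayama et al.\ \cite{n3ost2}
obtains them by integrating a Pfaffian system, that is,
a closed first-order linear system for a finite vector of derivatives of $Z$.

Nakayama et al.\ found a left ideal $I$ of differential operators annihilating $Z$,
and Koyama \cite{koyama} proved that it is holonomic.
Koyama, Nakayama, Nishiyama and Takayama \cite[Theorem 1]{knnt} derived from $I$
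an explicit Pfaffian system for every $d$, written in terms of polynomial matrices
and their inverses.
This is the main theorem of \cite{knnt}, on which their accelerated HGD rests.
For diagonal $x$ the equations are easier.
A Gr\"obner basis for that case is given in \cite{rank}, and Pfaffian systems
are derived from one-dimensional integral representations in
\cite{sei-kume} (for $y=0$) and \cite{kume-sei}.

For general $x$, the shortest earlier argument known to us is that of
\cite[Lemmas 2 and 3]{n3ost2}, which gives the existence of a system with rational coefficients.
It solves one linear system for the second derivatives and another for the third derivatives.
For the latter, one selects three families of relations, computes their cubic terms
at diagonal $x$, and orders the unknowns so that the system becomes triangular.
The proof in \cite{knnt} writes out both systems entry by entry
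and adds a third one, built row by row from eight sets of formulas.
The three matrices to be inverted have sizes
$d(d+1)/2$, $d(d+1)(d+5)/6$ and $2d+2$.

In this paper, we prove the theorem, with an explicit formula,
without setting up any of these systems.
Let $A$ be the Hessian in $t$ of the exponent above,
and let $M$ be the matrix of second derivatives in $y$.
Modulo $I$ and terms of lower order, $M$ commutes with $A$.
It is therefore a polynomial in $A$, and is determined either by its diagonal
or by the traces $\tr(A^kM)$.
The derivatives of these traces reduce to second order by a one-line computation.
This is the whole argument, and it uses only the generators of $I$.

Two ideas are taken from \cite{n3ost2}: reducing the second derivatives before the third,
and testing a determinant at diagonal $x$.
Our matrix identity (Lemma \ref{lem}) is a form of Lagrange interpolation.
It is an instance of the classical construction of a separability idempotent
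from dual bases for the trace form (see \cite{di} for separable algebras),
and the splitting that it describes appears in \cite{ml}.
We prove it directly.

\section{Matrices of Factored Form}\label{sec:ff}

Following \cite[Remark 2]{knnt}, we say that a square matrix has a {\it factored form}
if it is written as a sum of products of polynomial matrices of the same size
and inverses of such matrices.
In the HGD, these inverses are computed numerically and are never expanded.

\begin{remark}\label{rem:ff}\rm
Let $R$ be a polynomial matrix with $\det R\neq0$.
Write $E$ for the identity matrix and $E_{ab}$ for the matrix units.
Sums of products of $R^{-1}$ and polynomial matrices form a ring, which contains
$$
(R^{-1})_{ab}\,E=\sum_pE_{pa}R^{-1}E_{bp}.
$$
Hence a matrix of the same size as $R$, whose entries are polynomials in the variables
and in the entries of $R^{-1}$, has a factored form in which only $R$ is inverted.
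\end{remark}

\section{Pfaffian System from a Commutator Relation}

Put $\pd{i}=\partial/\partial y_i$, $\pd{ij}=\partial/\partial x_{ij}$ and
$\pd{r}=\partial/\partial r$.
We work in the ring of differential operators with coefficients in ${\bf C}(x,y,r)$,
and all products of operators are taken in this ring.
The left ideal $I$ is generated by
\begin{align}
&\pd{ij}-\pd{i}\pd{j}\qquad(i\leq j),\label{genA}\\
&\pd{1}^2+\cdots+\pd{n}^2-r^2,\label{genB}\\
&x_{ij}(\pd{i}^2-\pd{j}^2)+2(x_{jj}-x_{ii})\pd{i}\pd{j}\nonumber\\
&\qquad+\sum_{m\neq i,j}(x_{mj}\pd{i}\pd{m}-x_{im}\pd{j}\pd{m})
 +y_j\pd{i}-y_i\pd{j}\qquad(i<j),\label{genC}\\
&r\pd{r}-2\sum_{i\leq j}x_{ij}\pd{i}\pd{j}-\sum_iy_i\pd{i}-d.\label{genE}
\end{align}
The sign $\equiv$ denotes entrywise congruence modulo $I$.

Define $n\times n$ matrices $A$, $M$ and $S$ by
$$
A_{ij}=(1+\delta_{ij})x_{ij},\qquad
M_{ij}=\pd{i}\pd{j},\qquad
S_{ij}=y_j\pd{i}-y_i\pd{j}.
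$$
The operator (\ref{genC}) is the $(i,j)$ entry of the skew-symmetric matrix $MA-AM+S$.
Thus (\ref{genB}) and (\ref{genC}) say that
\begin{equation}\label{eq:basic}
\tr M\equiv r^2,\qquad AM-MA\equiv S.
\end{equation}

The role of traces can already be seen for $d=1$.
Put $\alpha=x_{11}-x_{22}$, $\beta=x_{12}$ and $s=y_2\pd{1}-y_1\pd{2}$.
Then (\ref{genC}) is $C=\beta(\pd{1}^2-\pd{2}^2)-2\alpha\pd{1}\pd{2}+s$.
The operator
$$
p=\tr(AM)-(x_{11}+x_{22})\tr M=\alpha(\pd{1}^2-\pd{2}^2)+2\beta\pd{1}\pd{2}
$$
satisfies
\begin{align*}
\alpha p&\equiv\alpha p+\beta C\equiv(\alpha^2+\beta^2)(2\pd{1}^2-r^2)+\beta s,\\
\pd{1}p&\equiv\pd{1}p-\pd{2}C\equiv r^2(\alpha\pd{1}+\beta\pd{2})-\pd{2}s.
\end{align*}
The first line expresses $\pd{1}^2$ through $p$, and the second reduces $\pd{1}p$
to second order. Together they reduce $\pd{1}^3$ to second order.

For general $d$, the indices $i,j$ run over $1,\ldots,n$
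and the indices $k,l$ over $0,\ldots,d$.
Put
$$
F=(1,\pd{1},\ldots,\pd{d+1},\pd{1}^2,\ldots,\pd{d}^2)^T,
$$
and define two $n\times n$ matrices $G$ and $W$, polynomial in $x$, by
$$
G_{kl}=\tr A^{k+l},\qquad W_{jk}=(A^k)_{jj}.
$$
The first assertion below is \cite[Theorem 1]{knnt}, and the second refines it.

\begin{theorem}\label{thm}
For every $d\geq1$ and every $i$, we have $\pd{i}F\equiv H_iF$
for a $(2d+2)\times(2d+2)$ matrix $H_i$ of factored form.
The only matrix that has to be inverted in this form is the block diagonal matrix
$R=G\oplus W$.
\end{theorem}

The proof is in the next section.
The Appendix rewrites its formulas as a procedure for evaluating $H_i$.

The other directions follow as in \cite{knnt}.
Multiplying (\ref{genA}) and (\ref{genE}) on the left by the entries of $F$ gives
$\pd{ij}F\equiv H_{ij}F$ and $\pd{r}F\equiv H_rF$, where
$$
H_{ij}=\frac{\partial H_i}{\partial y_j}+H_iH_j,\qquad
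rH_r=2\sum_{i\leq j}x_{ij}H_{ij}+\sum_iy_iH_i+dE+\Lambda,
$$
and the diagonal matrix $\Lambda$ lists the orders of the entries of $F$.
So $F$ spans the quotient by $I$ over ${\bf C}(x,y,r)$.
This quotient has dimension $2d+2$ by \cite[Theorem 1]{rank}.
Hence $F$ is a basis, and our $H_i$ is the same rational matrix as in \cite{knnt}.
The dimension is not used in the proof of Theorem \ref{thm}.

\section{Proof of Theorem \ref{thm}}\label{sec:proof}

We first recover a matrix from its traces against the powers of $A$
and its commutators with them.

\begin{lemma}\label{lem}
The matrices $G$ and $W$ are invertible over ${\bf Q}(x)$.
Put $B_k=\sum_l(G^{-1})_{kl}A^l$.
Every $n\times n$ matrix $X$ with entries in a ${\bf Q}(x)$-vector space satisfies
\begin{equation}\label{eq:split}
X=\sum_k\tr(A^kX)\,B_k+\sum_kB_k(A^kX-XA^k).
\end{equation}
\end{lemma}

{\it Proof}\/.
If $A$ is diagonal with distinct entries $\lambda_j$, then $W=(\lambda_j^k)$
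is a Vandermonde matrix and $G=W^TW$. This proves the first claim.

The identity (\ref{eq:split}) is linear in $X$ and rational in $x$,
so it suffices to check it for real $X$ and real symmetric $A$ with distinct eigenvalues.
Conjugating $A$ and $X$ simultaneously, we may assume that $A$ is diagonal.
Then each $B_k$ is diagonal, and
$$
\sum_k(B_k)_{ii}\lambda_j^k=(WG^{-1}W^T)_{ij}=\delta_{ij}.
$$
Hence the two sums in (\ref{eq:split}) have the $(i,j)$ entries
$\delta_{ij}X_{ij}$ and $(1-\delta_{ij})X_{ij}$.
\QED

{\it Proof of Theorem \ref{thm}}\/.
Only derivatives in $y$ occur below, so functions of $x$ and $r$ commute with everything.
By telescoping, (\ref{eq:basic}) gives
\begin{equation}\label{eq:comm}
A^kM-MA^k\equiv S_k:=\sum_{a=0}^{k-1}A^aSA^{k-1-a}.
\end{equation}
Write $\diag X$ for the column of diagonal entries of $X$, and put
$$
v=(\pd{j})_j,\qquad u=(\pd{j}^2)_j,\qquad
q=\big(\tr(A^kM)\big)_k,\qquad N=\sum_kB_kS_k.
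$$
The entries of $S_k$ and $N$ have order at most one.

{\it Second order}\/.
Lemma \ref{lem} with $X=M$ gives $M\equiv N+\sum_k(G^{-1}q)_kA^k$.
The diagonal of this relation is
\begin{equation}\label{eq:uq}
u\equiv\diag N+WG^{-1}q.
\end{equation}
Eliminating $G^{-1}q$, we obtain
\begin{equation}\label{eq:second}
M\equiv N+\sum_k\big(W^{-1}(u-\diag N)\big)_kA^k.
\end{equation}
Since $u_n\equiv r^2-u_1-\cdots-u_d$, this expresses every $\pd{i}\pd{j}$ in terms of $F$.

{\it Third order}\/.
The $(i,j)$ entry of (\ref{eq:comm}) reads
$(A^kv)_i\pd{j}-\pd{i}(A^kv)_j\equiv(S_k)_{ij}$.
Multiply it on the left by $\pd{j}$ and sum over $j$.
The left side becomes $(A^kv)_i\tr M-\pd{i}q_k$, so
\begin{equation}\label{eq:dq}
\pd{i}q_k\equiv g_{ik}:=r^2(A^kv)_i-\sum_j\pd{j}(S_k)_{ij}.
\end{equation}
Multiplying (\ref{eq:uq}) on the left by $\pd{i}$ now gives
\begin{equation}\label{eq:third}
\pd{i}u\equiv\pd{i}\diag N+WG^{-1}(g_{i0},\ldots,g_{id})^T.
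\end{equation}
The right side has order at most two, so (\ref{eq:second}) expresses it in terms of $F$.

The entries of $\pd{i}F$ are of the forms $\pd{i}$, $\pd{i}\pd{j}$ and $\pd{i}u_j$,
so we have obtained $\pd{i}F\equiv H_iF$.
All coefficients in (\ref{eq:second}) and (\ref{eq:third}) are polynomials
in $x,y,r$ and in the entries of $G^{-1}$ and $W^{-1}$.
Remark \ref{rem:ff} with $R=G\oplus W$ gives the factored form.
\QED

\begin{remark}\rm
For real $x$, the formula is defined whenever $\det W\neq0$.
Indeed, the matrices $E,A,\ldots,A^d$ are then linearly independent,
because their diagonals are, and $G$ is their Gram matrix.
By contrast, the matrix inverted in \cite[Lemma 3]{knnt} is singular
whenever $x_{jj}=x_{ii}$ for some $j\leq d$ with $j\neq i$.
Such points need not be singular for $H_i$.
For example, if $d=2$, $x_{13}=1$, $x_{33}=1/2$ and
$x_{11}=x_{22}=x_{12}=x_{23}=0$, then $\det W=1$ and $\det G=5$.
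\end{remark}

\section{Conclusion and Open Problems}

The Pfaffian system of \cite{knnt} follows from the two relations (\ref{eq:basic})
and the identity (\ref{eq:split}).
The two matrices that we invert do not depend on $y$, $r$ or the direction $i$.
For $d=7$, the largest dimension computed in \cite{knnt}, both have size $8$,
in place of the sizes $28$, $112$ and $16$.
We have made no numerical experiments, and two practical questions remain.
\begin{enumerate}
\item The Hankel matrix $G$ can be badly conditioned.
Which basis of the polynomials in $A$ should replace the powers $A^k$
in floating point arithmetic?
\item Does the removal of the unnecessary singularities reduce
the number of aborted runs of the HGD reported in \cite{knnt}?
\end{enumerate}

\appendix
\section{Explicit Evaluation of $H_i$}

This appendix is not needed for the proof.
Let $e_i$ be the $i$-th unit vector. For column vectors $w,z$ of length $n$, put
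$$
N(w,z)=\sum_{k,l}(G^{-1})_{kl}\sum_{a=0}^{k-1}A^{l+a}(wz^T-zw^T)A^{k-1-a}.
$$
In the next two displays, every $y_j$ is understood to stand to the left of the derivatives.
With this convention, the definition of $N$ and the Leibniz rule give
$$
N=N(v,y),\qquad \pd{i}N=N(Me_i,y)+N(v,e_i).
$$
Next, $S_{k+1}=AS_k+SA^k$ and $(SA^k)_{ij}=(A^ky)_j\pd{i}-y_i(A^kv)_j$.
So the columns $g^{(k)}=(g_{ik})_i$ in (\ref{eq:dq}) satisfy $g^{(0)}=r^2v$ and
\begin{equation}\label{eq:rec}
g^{(k+1)}=Ag^{(k)}+A^kv-\tr(A^k)\,v-MA^ky+y\tr(A^kM).
\end{equation}
Replacing the entries of $F$ by numbers in (\ref{eq:second}) and (\ref{eq:third}),
we get the following linear map, whose matrix is $H_i$.

\begin{algorithm}\rm
The input is $f=(f_0,v_1,\ldots,v_n,u_1,\ldots,u_d)^T$.
\begin{enumerate}
\item Put $u_n=r^2f_0-u_1-\cdots-u_d$.
\item Put $c=W^{-1}(u-\diag N(v,y))$ and $M=N(v,y)+\sum_kc_kA^k$.
\item Put $g^{(0)}=r^2v$ and compute $g^{(1)},\ldots,g^{(d)}$ by (\ref{eq:rec}).
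\item Put
$w=\diag\big(N(Me_i,y)+N(v,e_i)\big)+WG^{-1}(g^{(0)}_i,\ldots,g^{(d)}_i)^T$.
\item Return $H_if=(v_i,M_{1i},\ldots,M_{ni},w_1,\ldots,w_d)^T$.
\end{enumerate}
\end{algorithm}

Each term involves $W^{-1}$ at most once and $G^{-1}$ at most twice.
In particular, $(\det G)^2(\det W)H_i$ is a polynomial matrix.

\begin{example}\rm
Let $d=1$, $\alpha=x_{11}-x_{22}$ and $\beta=x_{12}$. Then
$$
W=\begin{pmatrix}1&2x_{11}\\1&2x_{22}\end{pmatrix},\qquad
G=\begin{pmatrix}2&2(x_{11}+x_{22})\\
2(x_{11}+x_{22})&4x_{11}^2+4x_{22}^2+2x_{12}^2\end{pmatrix},
$$
$$
N(w,z)=\frac{w_1z_2-w_2z_1}{2(\alpha^2+\beta^2)}
\begin{pmatrix}-\beta&\alpha\\ \alpha&\beta\end{pmatrix}.
$$
We have $\det W=-2\alpha$ and $\det G=4(\alpha^2+\beta^2)$.
Up to sign, these are the determinants of the matrices $P^{(2)}$ and $P^{(3)}$
in the last example of \cite{knnt}.
\end{example}

\end{document}
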